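# How many consensus iterations does distributed Gaussian regression need? Sharp bounds on periodic grids

Claude

*Autonomous unpublished manuscript*

**Abstract** The distributed Gaussian regression algorithm of Pillonetto, Schenato and Varagnolo runs average consensus on statistics built from $E$ Karhunen-Loève (KL) eigenfunctions, and its error bounds presume that the consensus has converged. We determine what an agent can estimate earlier, from its current state and in exact arithmetic. The field is stationary on the $d$-dimensional torus, with eigenvalues of order $(1+|k|)^{-\beta}$. It is measured at $M$ uniform random locations, each assigned to the closest agent of a periodic grid with side $N$ and relaxation time $T=N^2/\pi^2$. Frequencies up to $n=O(N^{2/3})$ are retained, with $M^\gamma\le E=(2n+1)^d\le M^{1-\gamma}$. We prove that the smallest achievable error after $t$ iterations is, up to constants, its limiting value plus $e^{-(\beta-d+1)nt/T}$. Hence order $TE^{-1/d}\log E$ iterations, a vanishing fraction of the relaxation time, are necessary and sufficient to reach the order of the limiting error. On a ring with $N\le M$ and $t\ge N$, no choice of $E$ features reaches the centralized error rate in fewer than order $T/E^2$ iterations. An explicit a-priori basis comes within a factor $\log^2E$ of this limit when $M^{1/\beta}\log M\ll E\le\sqrt N$.

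*Keywords:* Gaussian processes, distributed estimation, average consensus, lower bounds, weighted polynomials

## 1. INTRODUCTION

Sensor networks often have to reconstruct a spatial field without a fusion centre. Pillonetto, Schenato and Varagnolo (PSV in what follows) analyse a simple way of doing so. Each agent evaluates $E$ kernel eigenfunctions at its input locations, and the network averages the resulting Gram matrices and data vectors. Their bound tells how large $E$ must be for a given accuracy once these averages have been computed.

The cost of the scheme also depends on the number of iterations. The usual prescription is to wait until the agents agree. This takes at least the relaxation time of the averaging matrix, which on a grid is quadratic in the diameter.

When the agents sit where they measure, they can stop much earlier. After $t$ iterations an agent holds sums in which the measurements are weighted by a heat kernel centred at its own position. Distant measurements have tiny weights. However, the agent holds one such sum per eigenfunction, so by combining them it can multiply the weights by a trigonometric polynomial. What it can estimate depends on how far such a polynomial can flatten the heat kernel.

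**Literature review:** the bounds in PSV and in Pillonetto et al. (2019) concern exact averages. Xiao et al. (2005) form weighted least squares estimates from intermediate consensus states and prove that they converge. King et al. (2026) analyse and accelerate the consensus layer of Gaussian regression through the Laplacian spectrum. Cai et al. (2015) treat local consensus as a spatial filter, with the aim of estimating the field near each agent. None of these works determines the best global estimate contained in an unconverged state.

Averages can be obtained in a time roughly linear in $N$ on a ring by changing the iteration (Olshevsky, 2017) or by combining past states (Sundaram and Hadjicostis, 2007). Those methods are faster than the ones studied here, and our lower bounds do not apply to them. We keep the plain iteration and use only its current state.

Several of our tools are classical:

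- The localization and approximation of weighted polynomials follow Mhaskar and Saff (1985) and Totik (1994).
- We build an equilibrium measure by superposition, as in Buyarov and Rakhmanov (1999). Its density is known from the Chern-Simons matrix model (Mariño, 2005).
- The Hankel iteration in Appendix B is in the spirit of Geronimo and Case (1979).
- We also use local polynomial fits (Stone, 1982), the product construction of Ingham (1934), and eigenvectors of a projected position operator (Kivelson, 1982).

**Statement of contributions:** for stationary kernels on the torus with polynomial eigenvalue decay, and in the parameter ranges stated below, we obtain four results.

1. On a periodic grid, each agent has an explicit horizon. Inside it the field can be estimated at the limiting rate. Outside it the error stays of constant order.
2. The global error is determined up to constants at every iteration. This gives the required number of iterations with its leading constant.
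3. A single estimator, which needs no knowledge of the network, reaches the limiting rate whenever the weights vary slowly enough in space.
4. On a ring, we bound the speed-up available from arbitrary features and nearly attain the bound. The KL basis turns out to be far from the fastest a-priori basis.

**Structure of the manuscript:** Section 2 sets up the problem. Section 3 characterizes the transient of the PSV statistics. Sections 4 and 5 treat unknown networks and other bases. Section 6 evaluates the formulas on an example, and Section 7 concludes. The proofs are in the appendix.

## 2. THE ESTIMATION PROBLEM

### 2.1 The measurements model

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $\mu$ be the uniform probability on $\mathbb T^d$. For points and frequencies, $|\cdot|$ is the maximum norm, with coordinates on $\mathbb T$ taken in $[-\pi,\pi]$. The data are

$$y_m=f(x_m)+\nu_m,\qquad m=1,\dots,M,$$

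where $x_m\sim\mu$, $\nu_m\sim\mathcal N(0,\sigma^2)$ and $f\sim\mathcal N(0,K)$ are all independent, and $\sigma>0$. The kernel is

$$K(x,x')=\sum_{k\in\mathbb Z^d}\lambda_ke^{\mathrm ik\cdot(x-x')},\qquad \lambda_k=\lambda_{-k}\asymp(1+|k|)^{-\beta},\quad\beta>d. \tag{1}$$

This covers the periodic Matérn kernels. The eigenfunctions are sines and cosines, so they are uniformly bounded, as PSV require.

Let $\mathcal S_n$ be the space of real trigonometric polynomials with frequencies $|k|\le n$. Unless stated otherwise, the row vector $G_m$ lists the values at $x_m$ of the $E=(2n+1)^d$ eigenfunctions spanning $\mathcal S_n$.

### 2.2 The network

Agent $i\in\mathbb Z_N^d$ sits at $2\pi i/N$, and measurement $m$ belongs to the closest agent $i(m)$. The consensus matrix is $W=W_1^{\otimes d}$, where $W_1$ averages along a ring with weights $\frac14,\frac12,\frac14$. Its second eigenvalue is $\cos^2(\pi/N)\approx e^{-1/T}$, where

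$$T:=N^2/\pi^2$$

is the relaxation time.

Each agent starts from the sums of $G_m^\top G_m$ and $G_m^\top y_m$ over its own measurements. After $t\geq1$ iterations, the state of agent $i$ is

$$V=\sum_mw_mG_m^\top G_m,\qquad z=\sum_mw_mG_m^\top y_m,\qquad w_m=(W^t)_{i,i(m)}. \tag{2}$$

As $t\to\infty$ it converges to a multiple of the statistics used by PSV.

### 2.3 The performance indexes

With $\boldsymbol x=(x_1,\dots,x_M)$, define

$$\mathrm{err}_t(\xi):=\operatorname{var}\big(f(\xi)\mid\boldsymbol x,z\big),\qquad \mathrm{Err}(t):=\int\mathrm{err}_t\,d\mu .$$

These are the smallest mean square errors obtainable from the state, even by an agent that is told all the input locations. Our upper bounds are attained without that help. They use only the state, the agent's position and the parameters of the problem.

The benchmark is

$$\epsilon_\infty:=n_*^{\,d-\beta},\qquad n_*:=\min\{n,M^{1/\beta}\}.$$

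Substituting (1) shows that this is the order of the bound $\mathrm{Bnd}(E)$ of PSV. For $n\ge M^{1/\beta}$ it is the centralized rate $M^{-1+d/\beta}$.

**Assumption 1.** For a fixed $\gamma>0$, $\;M^\gamma\le E\le M^{1-\gamma}$ and $E^{1/d}\le N^{2/3}/\gamma$.

The constants $c,C$ and those implicit in $\lesssim,\asymp,O(\cdot)$ depend only on $d,K,\sigma$ and on parameters declared fixed. We always take $M$ larger than such a constant.

Put $r_0=M^{-1/d}\log^2M$. All results hold, simultaneously for all agents and times, on the event

$$\mathcal E:\quad\text{every cube of side }r\in[r_0,2\pi]\text{ contains }\asymp Mr^d\text{ input locations.}$$

Chernoff's bound, applied to a partition into cubes of side about $r_0/4$, gives $\mathbb P[\mathcal E]\ge1-1/M$.

## 3. STATISTICAL CHARACTERIZATION OF THE TRANSIENT

Place the agent at the origin, and define its *horizon* $b=b(t)\in(0,\pi)$ by

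$$\cos(b/2)=e^{-nt/T}. \tag{3}$$

**Theorem 2.** Let Assumption 1 hold, fix $\eta\in(0,1)$, and suppose $b(t)\ge\eta$. Then

$$\mathrm{err}_t(\xi)\lesssim\epsilon_\infty\quad\text{if }|\xi|\le b-\eta,\qquad\qquad \mathrm{err}_t(\xi)\gtrsim1\quad\text{if }|\xi|\ge b+\eta .$$

At times $t\asymp T/n$ the weights are concentrated within a distance of order $n^{-1/2}$ from the agent. The agent nevertheless estimates a fixed fraction of the domain at the limiting rate.

The region beyond the horizon has thickness of order $e^{-nt/T}$. This thickness governs the global error.

**Theorem 3.** Under Assumption 1, for every $t\ge1$,

$$\mathrm{Err}(t)\asymp e^{-(\beta-d+1)nt/T}+\epsilon_\infty. \tag{4}$$

Disagreement between the agents decays on the time scale $T$, whereas the estimation error decays on the time scale $T/n$.

**Corollary 4.** Let Assumption 1 hold, and fix a sufficiently large $A$. The first iteration $t_A$ at which $\mathrm{Err}(t)\le A\epsilon_\infty$ satisfies

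$$t_A=t_*+O(T/n),\qquad t_*:=\frac{\beta-d}{\beta-d+1}\,\frac Tn\log n_* . \tag{5}$$

Suppose instead that $G_m$ lists the $E$ leading eigenfunctions, whatever the shape of their frequency set, and define $\epsilon_\infty$ with $n=E^{1/d}$. Then $t_A\asymp TE^{-1/d}\log E$.

The dimension $E$ therefore has a second role. Eigenfunctions beyond the first $M^{d/\beta}$ no longer improve the order of the limiting error, but they still reduce the number of iterations.

## 4. ESTIMATION WITHOUT KNOWLEDGE OF THE NETWORK

The estimators behind Theorems 2 and 3 use the shape of the heat kernel. An agent can also learn how to flatten the weights from its own matrix $V$.

**Theorem 5.** Fix $A\ge1$ and $\gamma>0$, and let $M^\gamma\le E\le M^{1-\gamma}$. Let the state have the form (2) with arbitrary positive weights, deterministic given $\boldsymbol x$, such that

$$w_m\le A\,w_l\,e^{\vartheta|x_m-x_l|}\quad\text{for all }m,l,\qquad\vartheta:=\frac n{20\log n}. \tag{6}$$

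There is an estimator, depending only on $(V,z)$ and on $n,M,d,\beta$, whose mean square error is $O(\epsilon_\infty)$ at every point.

The weights may come from a directed or time-varying network, and they need not converge. On the grid, under Assumption 1, condition (6) holds once $t\ge10\pi d\,T\log n/n$, by (A.3) below. Not knowing the grid thus costs only a constant factor in (5).

## 5. REPLACING THE KL BASIS

The KL basis minimizes the a-priori approximation error. The next result shows how much time a different basis can save on a ring.

**Theorem 6.** Let $d=1$, $N\le M$ and $N\le t\le N^2$, and put $R:=N/\sqrt t$.

(i) Let the rows $G_m\in\mathbb R^{1\times E}$ in (2) be arbitrary functions of $\boldsymbol x$, $N$ and $t$. Then the average of $\mathrm{Err}(t)$ over the agents is at least

$$c\,(ME/R)^{-1+1/\beta}.$$

(ii) If $R\ge M^{1/\beta}$, there are $E=O(R\log R)$ functions on $\mathbb T$, fixed a priori, whose values $G_m$ give every agent $\mathrm{Err}(t)\lesssim M^{-1+1/\beta}$.

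Part (i) says that, on average, each feature is worth at most $O(M\sqrt t/N)$ measurements. Reaching the centralized rate therefore forces $t\gtrsim T/E^2$.

For $CM^{1/\beta}\log M\le E\le\sqrt N$, the results on the ring compare as follows.

| Goal | Order of the number of iterations (among $t\ge N$) |
|---|---|
| Halving the slowest mode of disagreement | $T$ |
| Centralized rate with the KL basis | $T\log E/E$ |
| Centralized rate with the best $E$ features | between $T/E^2$ and $T\log^2E/E^2$ |

## 6. A NUMERICAL ILLUSTRATION

Take $d=1$, $\beta=4$ and $N=M=10^4$. The table evaluates the leading term in (5) and is not a simulation. Its last column is the ratio between the smallest and the largest weight, which is about $2e^{-N^2/(4t_*)}$.

| $E$ | $t_*/T$ | Ratio of weights |
|---|---|---|
| 21 | 0.173 | $10^{-6}$ |
| 41 | 0.086 | $10^{-12}$ |
| 101 | 0.035 | $10^{-31}$ |

Our estimators amplify the smallest weights, so the assumption of exact arithmetic matters. The last row is beyond double precision.

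## 7. CONCLUSIONS

For the kernels (1) on a periodic grid, and under Assumption 1, the PSV statistics support an estimate at the limiting error rate after order $TE^{-1/d}\log E$ iterations. No function of the current state achieves this in a smaller order of iterations. The agents' estimates are then close to one another in mean square, although they are not identical.

The factor $\log^2E$ in Section 5 remains open, as do the extension of Theorem 6 to $d\ge2$ and the effect of quantized messages.

## REFERENCES

V. S. Buyarov and E. A. Rakhmanov. Families of equilibrium measures in an external field on the real axis. *Sbornik: Mathematics*, 190, 1999.

K. Cai, B. D. O. Anderson, C. Yu, and G. Mao. Local average consensus in distributed measurement of spatial-temporal varying parameters: 1D case. *Automatica*, 52, 2015.

J. S. Geronimo and K. M. Case. Scattering theory and polynomials orthogonal on the unit circle. *Journal of Mathematical Physics*, 20, 1979.

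A. E. Ingham. A note on Fourier transforms. *Journal of the London Mathematical Society*, 9, 1934.

J. King, A. E. Balcı, and R. T. Rajan. Resource-efficient distributed recursive Gaussian processes. arXiv:2609.26979, 2026.

S. Kivelson. Wannier functions in one-dimensional disordered systems: application to fractionally charged solitons. *Physical Review B*, 26, 1982.

M. Mariño. *Chern-Simons Theory, Matrix Models, and Topological Strings*. Oxford University Press, 2005.

H. N. Mhaskar and E. B. Saff. Where does the sup norm of a weighted polynomial live? *Constructive Approximation*, 1, 1985.

A. Olshevsky. Linear time average consensus and distributed optimization on fixed graphs. *SIAM Journal on Control and Optimization*, 55, 2017.

G. Pillonetto, L. Schenato, and D. Varagnolo (PSV). Statistical bounds for distributed Gaussian regression algorithms. Manuscript.

G. Pillonetto, L. Schenato, and D. Varagnolo. Distributed multi-agent Gaussian regression via finite-dimensional approximations. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 41, 2019.

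C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10, 1982.

S. Sundaram and C. N. Hadjicostis. Finite-time distributed consensus in graphs with time-invariant topologies. In *American Control Conference*, 2007.

V. Totik. *Weighted Approximation with Varying Weight*. Lecture Notes in Mathematics 1569, Springer, 1994.

L. Xiao, S. Boyd, and S. Lall. A scheme for robust distributed sensor fusion based on average consensus. In *Information Processing in Sensor Networks*, 2005.

## APPENDIX

We condition throughout on locations satisfying $\mathcal E$. Except in Appendix E, the agent is at the origin. A common factor in the weights carries no information, so we rescale them freely.

Let $U$ be the periodic extension of $x^2/2$ from $[-\pi,\pi]$, and write $x^{(j)}$ for the coordinates of $x$. Set

$$s:=\frac{2t}T,\qquad v(x):=\exp\Big(-\frac1s\sum_{j=1}^dU(x^{(j)})\Big),\qquad\tau(a):=-2\log\cos\frac a2,\qquad\kappa:=\frac1{\beta-d+1}.$$

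Then (3) reads $\tau(b)=ns$.

## Appendix A. PRELIMINARY RESULTS

### A.1 The consensus weights

Let $B(j)=4^{-t}\binom{2t}{t+j}$, so that $(W_1^t)_{0j}=\sum_{l\in\mathbb Z}B(j+lN)$. The sequence $B$ is even and log-concave, with $B(j+1)/B(j)=1-\frac{2j+1}{t+j+1}$ for $0\le j\le t$. Hence

$$B(j')\le B(j)\,e^{-(j'^2-j^2)/(2t)},\qquad|j|\le|j'|. \tag{A.1}$$

Summing over $l$ gives

$$(W_1^t)_{0j}\asymp B(j),\qquad|j|\le N/2,\quad t\le N^2. \tag{A.2}$$

For $t\ge N$ and $|j|\le N/2$, the same ratio gives $\log(B(j)/B(0))=-j^2/t+O(1+N^4/t^3)$. Moving a location to its agent changes $U/s$ by $O(N/t)$. After rescaling, therefore,

$$w_m\asymp v(x_m)\qquad\text{whenever }t\gtrsim N^{4/3}. \tag{A.3}$$

This includes $t>N^2$, because then $v\asymp1$, and averaging cannot increase the ratio between the largest and smallest entries of a row of $W^t$. Under Assumption 1, (A.3) applies whenever $s\gtrsim1/n$.

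### A.2 A lower bound on the posterior variance

The linear functions of $z$ are the sums $u^\top\boldsymbol y$ with $u$ in

$$\mathcal L:=\{(w_mG_m\theta)_{m\le M}:\theta\in\mathbb R^E\}.$$

Let $\Pi$ be the orthogonal projector onto $\mathcal L$. For a function $g$, write $\boldsymbol g=(g(x_m))_m$ and $\|g\|_K^2=\sum_k|\hat g_k|^2/\lambda_k$.

**Lemma 7.** Let $\mathcal F$ be a point evaluation or a KL coefficient, and let $0<\|g\|_K<\infty$. Then

$$\operatorname{var}(\mathcal Ff\mid\boldsymbol x,z)\ge\frac{(\mathcal Fg)^2}{\|g\|_K^2+\sigma^{-2}\|\Pi\boldsymbol g\|_2^2}.$$

**Proof.** The best estimate is $u^\top\boldsymbol y$ for some $u\in\mathcal L$. Its mean square error is $\|\psi\|_K^2+\sigma^2\|u\|_2^2$, where $\psi$ represents the functional $g\mapsto\mathcal Fg-u^\top\boldsymbol g$. Apply the Cauchy-Schwarz inequality to $\mathcal Fg=\langle\psi,g\rangle_K+u^\top\Pi\boldsymbol g$. □

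For $h\le1$, take $g(x)=\varphi((x-\xi)/h)$, where $\varphi$ is smooth, supported in $|x|\le1$, and $0\le\varphi\le1=\varphi(0)$. The rapid decay of $\hat\varphi$ gives $\|g\|_K^2\lesssim h^{d-\beta}$. Consequently,

$$\begin{gathered}\text{if every unit }u\in\mathcal L\text{ has }|u_m|\le1/M\text{ whenever }|x_m-\xi|\le h,\\ \text{then }\ \mathrm{err}_t(\xi)\gtrsim h^{\beta-d}.\end{gathered} \tag{A.4}$$

### A.3 Local least squares

Put $\ell=\lceil\beta\rceil$ and $J=\ell+d$. In this subsection $M^{-1/\beta}\le h\le\pi$, and $Q\subset\{|x-\xi|\le h\}$ is a cube of side $\asymp h$.

**Lemma 8.** Let the numbers $\chi_m\ge0$ depend only on $\boldsymbol x$. Suppose that $\chi_m\lesssim(1+|x_m-\xi|/h)^{-2J}$ for all $m$, and that $\chi_m\gtrsim1$ for $x_m\in Q$. If $\hat p$ minimizes $\sum_m\chi_m(y_m-p(x_m))^2$ over $\mathcal S_\ell$, then $\hat p(\xi)$ estimates $f(\xi)$ with mean square error $O(h^{\beta-d})$.

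**Proof.** We may assume that $Q$ has side at most $1$. Trigonometric Lagrange interpolation on an equispaced tensor grid in $Q$ gives

$$|p(\xi)|+h\sup_Q|\nabla p|\lesssim\sup_Q|p|,\qquad p\in\mathcal S_\ell .$$

Thus $|p|\ge\frac12\sup_Q|p|$ on a subcube of side $\asymp h$, and by $\mathcal E$,

$$\|p\|_\chi^2:=\sum_m\chi_m|p(x_m)|^2\gtrsim Mh^d\sup_Q|p|^2\gtrsim Mh^dp(\xi)^2 .$$

It follows that $\hat p(\xi)=\sum_m\chi_mp_\xi(x_m)y_m$, where the representer $p_\xi\in\mathcal S_\ell$ has $\|p_\xi\|_\chi^2\lesssim1/(Mh^d)$. The noise contributes $O(1/(Mh^d))=O(h^{\beta-d})$.

Now let $e_k(x)=e^{\mathrm ik\cdot(x-\xi)}$. The fit reproduces every complex $p$ of degree at most $\ell$. If $p(\xi)=1$, its squared error at $\xi$ on the signal $e_k$ is therefore $\lesssim\|e_k-p\|_\chi^2/(Mh^d)$.

One choice is $p=1$. Another is the expansion of $e_k$ in the variables $e^{\mathrm i(x^{(j)}-\xi^{(j)})}-1$, truncated below total degree $\ell$. For this choice Taylor's theorem gives $|e_k-p|\lesssim(|k||x-\xi|)^\ell$. On $\mathcal E$ we have $\sum_m\chi_m(1+|x_m-\xi|/h)^{2\ell}\lesssim Mh^d$. Hence the field contributes at most

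$$C\sum_k\lambda_k\min\{1,(|k|h)^{2\ell}\}\lesssim h^{\beta-d}.\qquad\square$$

The normalized Fejér kernel $F_r(x)=\big(\frac{\sin(rx/2)}{r\sin(x/2)}\big)^2$ has degree $r-1$. It satisfies

$$1-\frac{r^2x^2}{12}\le F_r(x)\le\min\Big\{1,\frac{\pi^2}{r^2x^2}\Big\}\ \text{ for }|x|\le\pi,\qquad F_r(x)\ge\frac4{\pi^2}\ \text{ for }|x|\le\frac\pi r. \tag{A.5}$$

**Lemma 9.** Suppose the agent can compute, without using $z$, a trigonometric polynomial $q\ge0$ of degree at most $n-5J/h$ in each variable, such that $w_mq(x_m)\lesssim1$ for all $m$ and $w_mq(x_m)\gtrsim1$ for $x_m\in Q$. Then it can estimate $f(\xi)$ with mean square error $O(h^{\beta-d})$.

**Proof.** Let $\tilde q(x)=q(x)\prod_jF_{\lceil1/h\rceil}(x^{(j)}-\xi^{(j)})^J$. By (A.5), Lemma 8 applies to $\chi_m=w_m\tilde q(x_m)$. Since $\tilde q\,\mathcal S_\ell\subset\mathcal S_n$, the coefficients of the normal equations are linear functions of $V$ and $z$. □

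## Appendix B. WEIGHTED TRIGONOMETRIC POLYNOMIALS

### B.1 The equilibrium potential

**Lemma 10.** For $b\in(0,\pi)$ there are a constant $c_b$ and a density $0\le\varrho_b\le1+\tau(b)$, supported on $[-b,b]$ and of mass $2\tau(b)$, such that

$$U_b(x):=c_b+\int\log|e^{\mathrm ix}-e^{\mathrm iy}|\,\varrho_b(y)\,dy$$

equals $U$ on $[-b,b]$ and is strictly smaller elsewhere. Moreover, for fixed $\eta>0$,

$$(U-U_b)(x)\gtrsim\pi-b\qquad\text{if }b\ge\eta\text{ and }|x|-b\ge\eta(\pi-b). \tag{B.1}$$

**Proof.** Let $\omega_a$ be the law of $2\arcsin(\sin\frac a2\cos\theta)$, with $\theta$ uniform on $[0,\pi]$. We use the symmetry of $\omega_a$ and the identities

$$|e^{\mathrm ix}-e^{\mathrm iy}||e^{\mathrm ix}-e^{-\mathrm iy}|=4\big|\sin^2\tfrac x2-\sin^2\tfrac y2\big|,\qquad\frac1\pi\int_0^\pi\log(2|u-\cos\theta|)\,d\theta=\operatorname{arcosh}\max\{1,|u|\}.$$

They give

$$g_a(x):=\int\log|e^{\mathrm ix}-e^{\mathrm iy}|\,d\omega_a(y)-\log\sin\tfrac a2=\operatorname{arcosh}\max\Big\{1,\frac{|\sin(x/2)|}{\sin(a/2)}\Big\}.$$

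Define $U_b=2\int_0^bg_a\tan\frac a2\,da$. It corresponds to the measure $2\int_0^b\omega_a\,d\tau(a)$, which has mass $2\tau(b)$ and density

$$\varrho_b(y)=\frac1\pi\int_0^{\tau(b)-\tau(y)}\frac{du}{\sqrt{1-e^{-u}}}=\frac2\pi\operatorname{arcosh}\frac{\cos(y/2)}{\cos(b/2)}\le1+\tau(b).$$

For $|x|\le b$, put $r=|\sin(x/2)|$ and substitute $u=\sin^2(a/2)$. Then $U_b(x)=2\int_0^{r^2}\operatorname{arcosh}(r/\sqrt u)\frac{du}{1-u}$, whose derivative in $r$ is

$$2\int_0^{r^2}\frac{du}{(1-u)\sqrt{r^2-u}}=\frac{4\arcsin r}{\sqrt{1-r^2}}.$$

Hence $U_b(x)=2\arcsin^2r=U(x)$. The same identity shows that, for $|x|>b$,

$$(U-U_b)(x)=2\int_b^{|x|}g_a(x)\tan\tfrac a2\,da>0.$$

For (B.1), restrict this integral to $a\le b+\eta(\pi-b)/2$. On that range $\tan\frac a2\gtrsim1/(\pi-b)$, and

$$g_a(x)\ge\tanh g_a(x)\ge\big(\cos^2\tfrac a2-\cos^2\tfrac x2\big)^{1/2}\ge\cos\tfrac a2-\cos\tfrac x2\gtrsim\pi-b.\qquad\square$$

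### B.2 Decay beyond the horizon

**Lemma 11.** Let Assumption 1 hold, and let $s=\tau(b)/n$ with $b\gtrsim1$. For every nonzero $p\in\mathcal S_n$ there is an input location $x_l$ with $|x_l|\le b+r_0$ such that

$$|p(x)|v(x)\le2|p(x_l)|v(x_l)\,e^{-(U-U_b)(|x|)/s}\qquad\text{for all }x.$$

**Proof.** Normalize $\max|p|v=1$, and first take $d=1$. Write $e^{\mathrm inx}p(x)=P(e^{\mathrm ix})$, where $P$ is a polynomial of degree at most $2n$. The function

$$\log|P(\zeta)|-\frac1s\Big(c_b+\int\log|\zeta-e^{\mathrm iy}|\varrho_b(y)\,dy\Big)$$

is subharmonic off the arc $\{e^{\mathrm iy}:|y|\le b\}$ and nonpositive on it. It is bounded above at infinity because $2\tau(b)/s=2n$. The integral is continuous because $\varrho_b$ is bounded. The maximum principle therefore gives

$$|p(x)|v(x)\le e^{-(U-U_b)(|x|)/s}.$$

For general $d$, apply this in the largest coordinate with the others frozen. In particular, $|p|v$ attains its maximum in $\{|x|\le b\}$.

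It remains to replace the maximizer by an input location. In one variable, subharmonicity gives

$$\log|p(x+\mathrm iy)|\le n|y|+(\mathcal P_{|y|}*U)(x)/s,$$

where $\mathcal P_y$ is the Poisson kernel at radius $e^{-y}$. Since $U$ is Lipschitz, $\mathcal P_y*U\le U+Cy\log(1/y)$ for $0<y\le1/2$. Also $1/s\lesssim n$. Thus $|p|\lesssim1/v(x)$ on the complex disc of radius $1/(n\log n)$ about $x$, in each variable separately.

By Cauchy's estimate, $pv$ has Lipschitz constant $O(n\log n)$. Since $r_0n\log n\to0$, an input location within $r_0$ of the maximizer has $|p|v\ge1/2$. □

### B.3 Flattening inside the horizon

Put $h_0:=n^{\kappa-1}$ and $\Delta(a):=\frac13\big(n-\tau(a)/s\big)$.

**Lemma 12.** Let $a\in(0,\pi)$, $s\gtrsim1/n$ and $\Delta=\Delta(a)\gtrsim n/\log n$. For large $n$ there is a univariate trigonometric polynomial $q\ge0$, of degree at most $n-\Delta$, such that

$$qe^{-U/s}\le9/4\ \text{ on }\mathbb T,\qquad qe^{-U/s}\ge1/4\ \text{ for }|x|\le a-h_0.$$

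**Proof.** *Step 1: smoothing.* Let $\varphi_0$ be a fixed smooth even probability density, rescaled to have support $[-h_0,h_0]$. Set

$$\tilde U=U_a*\varphi_0-\tfrac12\int y^2\varphi_0(y)\,dy.$$

For $|x|\le\pi$ we have $U_a(x-y)\le(x-y)^2/2$. Hence $\tilde U\le U$, with equality for $|x|\le a-h_0$.

Factor $e^{-\tilde U/s}=|H|^2$, where $\log H$ is smooth and has only nonnegative frequencies. Put $L=\lfloor n-\Delta\rfloor$ and

$$\Theta=e^{\mathrm iLx}H/\bar H=e^{\mathrm i\psi}.$$

Then $\psi'=L-|D|\tilde U/s$, where $|D|$ multiplies the $k$-th Fourier coefficient by $|k|$. The expansion $\log|1-e^{\mathrm ix}|=-\sum_{k\ge1}k^{-1}\cos kx$ gives $|D|U_a=\tau(a)-\pi\varrho_a$. Therefore

$$\psi'=L-\frac{\tau(a)}s+\frac\pi s\,\varrho_a*\varphi_0\ge\Delta,\qquad|\psi^{(j+1)}|\le C_j\,nh_0^{-j}\quad(j\ge1).$$

*Step 2: the nonpositive frequencies of $\Theta$ are negligible.* For $k\ge0$, the $j$-th derivative of $1/(\psi'+k)$ is at most $C_j(\Delta+k)^{-1}(n/(\Delta h_0))^j$ in modulus. Integrating by parts $r$ times gives

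$$|\hat\Theta_{-k}|\le C_r\Big(\frac n{\Delta h_0(\Delta+k)}\Big)^r.$$

For a fixed integer $r>1/\kappa$ and large $n$, it follows that

$$\varepsilon:=\sum_{k\ge0}|\hat\Theta_{-k}|\le Cn\,(n^{-\kappa}\log^2n)^r\le\tfrac13 .$$

*Step 3: construction of the polynomial.* Use the norm $\|u\|=\sum_k|\hat u_k|$, and let $P_+$ and $P_-$ retain the nonnegative and the negative frequencies. On functions with $u=P_+u$ we have $\|P_-(\Theta u)\|\le\varepsilon\|u\|$. On these functions the map

$$u\mapsto P_+\bar\Theta+P_+\big(\bar\Theta\,P_-(\Theta u)\big)$$

is a contraction of ratio at most $\varepsilon^2$. Its fixed point satisfies $\|u\|\le\varepsilon/(1-\varepsilon^2)$. Define

$$g=1-P_+(\Theta u)=1-\Theta u+P_-(\Theta u).$$

Then $|g-1|\le\varepsilon/(1-\varepsilon)\le1/2$, and the fixed point equation says that $P_+(\bar\Theta g)=0$.

The function $g/H$ has only nonnegative frequencies, while $e^{-\mathrm iLx}g/H=\bar\Theta g/\bar H$ has only negative ones. So the frequencies of $g/H$ lie in $[0,L)$. Take $q=|g/H|^2$. Then $qe^{-\tilde U/s}=|g|^2\in[1/4,9/4]$, and the claim follows from Step 1. □

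## Appendix C. PROOF OF THEOREMS 2 AND 3

Write $\delta=e^{-nt/T}$ and $\delta_*=n_*^{\kappa-1}$. Then $\pi-b\asymp\delta$, $\;\delta_*\ge h_0$ and $\delta_*^{1/\kappa}=\epsilon_\infty$. Claim (4) becomes $\mathrm{Err}(t)\asymp\delta^{1/\kappa}+\epsilon_\infty$.

### C.1 Lower bounds

*The floor.* Given $\boldsymbol x$, the posterior mean lies in a fixed space of dimension at most $E$. By optimality of the KL expansion (Theorem 2 of PSV), its error is at least the sum of all eigenvalues after the $E$ largest. This sum is of order $n^{d-\beta}$.

Next apply Lemma 7 to the bump of width $h=M^{-1/\beta}$, for which $\|\Pi\boldsymbol g\|_2^2\lesssim Mh^d$. This gives $\mathrm{err}_t\gtrsim M^{-1+d/\beta}$. Together, the two bounds give $\mathrm{Err}(t)\gtrsim\epsilon_\infty$.

*Beyond the horizon.* If $b\gtrsim1$, then (A.3) and Lemma 11 show that every unit vector $u\in\mathcal L$ satisfies

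$$|u_m|\lesssim e^{-(U-U_b)(|x_m|)/s}. \tag{C.1}$$

In the second case of Theorem 2 we have $\eta\le b\le\pi-\eta$, so $s\asymp1/n$. By (B.1), the right side of (C.1) is at most $e^{-cn}$ for $|x_m|\ge b+\eta/2$. Since $M$ is bounded by a power of $n$, (A.4) applies with $h=\eta/2$. This proves the lower bound in Theorem 2.

For Theorem 3, fix $\theta_0>0$ and suppose $nt/T\ge\theta_0$. If $\delta<\delta_*$, the floor suffices. Otherwise $s\le2\log n/n$, so $\delta/s\ge n^\kappa/(2\log n)$. By (B.1) and (C.1), $|u_m|\le1/M$ whenever $|x_m|\ge(\pi+b)/2$.

Apply (A.4) with $h=(\pi-b)/4$. It gives $\mathrm{err}_t\gtrsim\delta^{\beta-d}$ on the set $|\xi|\ge\pi-h$, whose measure is $\gtrsim\delta$. Hence $\mathrm{Err}(t)\gtrsim\delta^{1/\kappa}$.

*Early iterations.* It remains to choose $\theta_0$ so that $\mathrm{Err}(t)\gtrsim1$ for $nt/T<\theta_0$. Apply Lemma 11 with the auxiliary horizon $1/(4d)$ and its corresponding $s$. It gives

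$$\sup|p|\le e^{Cn}\max_{|x_l|\le1/(2d)}|p(x_l)|,\qquad p\in\mathcal S_n.$$

Let $|x_l|\le1/(2d)$ and $|x_m|\ge\pi/2$. Then $|i(l)|\le j_1:=\lfloor N/(8d)\rfloor$ and $|i(m)|\ge N/5$. By (A.2) and log-concavity, the weights in (2) satisfy

$$w_l\ge B(j_1)^d\ge B(0)^{d-1}B(dj_1),\qquad w_m\lesssim B(0)^{d-1}B(|i(m)|).$$

So (A.1) gives $w_m\lesssim e^{-cN^2/t}w_l$. Every unit $u\in\mathcal L$ thus has $|u_m|\lesssim e^{Cn-cN^2/t}$, which is $O(e^{-n})$ if $\theta_0$ is small. Now (A.4) with $h=\pi/4$ gives $\mathrm{err}_t(\xi)\gtrsim1$ for $|\xi|\ge3\pi/4$. □

### C.2 Upper bounds

Suppose $s\gtrsim1/n$, $a\gtrsim1$ and $\Delta(a)\gtrsim n/\log n$. Take the tensor product of $d$ copies of the polynomial in Lemma 12. If $|\xi|\le a-h_0+h/2$, the set $\{|x|\le a-h_0,\ |x-\xi|\le h\}$ contains a cube of side $\asymp h$. By (A.3) and Lemma 9,

$$\mathrm{err}_t(\xi)\lesssim h^{\beta-d}\quad\text{if}\quad|\xi|\le a-h_0+\frac h2\quad\text{and}\quad\max\Big\{M^{-1/\beta},\frac{5J}{\Delta(a)}\Big\}\le h\le\pi. \tag{C.2}$$

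For Theorem 2, choose $a=b-\eta/2$. Convexity gives $\tau(a)\le(a/b)\tau(b)$, so $\Delta(a)\gtrsim n$. Then (C.2) with $h=C/n_*$ proves the claim.

For Theorem 3, let $\bar\delta=\max\{\delta,\delta_*\}$. If $\bar\delta>1/8$, the zero estimator suffices. Otherwise define $a_1\le a_2$ by

$$\cos(a_1/2)=\bar\delta^{1/2},\qquad\cos(a_2/2)=2\bar\delta,$$

and put $\Lambda=\log(1/\bar\delta)\le\log n_*$. Since $ns\ge2\Lambda$, we have $\Delta(a_1)\ge n/6$ and $\Delta(a_2)\gtrsim n/\Lambda$. Apply (C.2) on three regions.

| Region | Measure | $a$ | $h$ | Contribution to $\mathrm{Err}(t)$ |
|---|---|---|---|---|
| $\lvert\xi\rvert\le a_1-h_0$ | $\le1$ | $a_1$ | $C/n_*$ | $O(\epsilon_\infty)$ |
| $a_1-h_0<\lvert\xi\rvert\le a_2-h_0$ | $O(\bar\delta^{1/2})$ | $a_2$ | $C\Lambda/n_*$ | $O(\bar\delta^{1/2}\Lambda^{\beta-d}\epsilon_\infty)$ |
| $\lvert\xi\rvert>a_2-h_0$ | $O(\bar\delta)$ | $a_2$ | $20\bar\delta$ | $O(\bar\delta^{1/\kappa})$ |

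The last row is admissible because $\pi-a_2+h_0\le10\bar\delta$ and $\bar\delta\ge n_*^{\kappa-1}\gg\Lambda/n_*$. Finally, $\bar\delta^{1/2}\Lambda^{\beta-d}$ is bounded, and $\bar\delta^{1/\kappa}\le\delta^{1/\kappa}+\epsilon_\infty$. □

### C.3 Proof of Corollary 4

The two terms in (4) are equal at $t=t_*$, which gives (5).

By (1), the span of the $E$ leading eigenfunctions lies between $\mathcal S_{n'}$ and $\mathcal S_{n''}$, with $n',n''\asymp E^{1/d}$. Both spaces satisfy Assumption 1 with a smaller $\gamma$. Enlarging the feature space enlarges $\mathcal L$, so it cannot increase $\mathrm{Err}(t)$. Apply (4) to both spaces and use $\log n_*\asymp\log E$. □

## Appendix D. PROOF OF THEOREM 5

Let $r_l=\lceil9\vartheta/l\rceil$, and define

$$Y(x)=\prod_{j=1}^d\ \prod_{1\le l\le4\vartheta}F_{r_l}(x^{(j)}).$$

Its degree in each variable is at most $9\vartheta(1+\log4\vartheta)\le n/2$.

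By (A.5), each factor with $l\le\vartheta|x^{(j)}|$ is at most $e^{-2}$, so $Y(x)\le e^{2-2\vartheta|x|}$. Since $\sum_lr_l^2\lesssim\vartheta^2$, (A.5) also gives $Y\ge1/2$ for $|x|\le c_1/\vartheta$, where $c_1>0$ depends only on $d$.

Let $\zeta$ range over a regular grid with spacing between $c_1/(2\vartheta)$ and $c_1/\vartheta$. From $V$ the agent computes

$$\bar w_\zeta=\frac{\vartheta^d}M\sum_mw_mY(x_m-\zeta),\qquad q(x)=\sum_\zeta\frac{Y(x-\zeta)}{\bar w_\zeta}.$$

By (6) and $\mathcal E$, we have $\bar w_\zeta\asymp w_l$ for every $x_l$ within $c_1/\vartheta$ of $\zeta$. Hence

$$w_mq(x_m)\lesssim\sum_\zeta e^{-\vartheta|x_m-\zeta|}\lesssim1 .$$

The grid point closest to $x_m$ alone contributes $\gtrsim1$ to $w_mq(x_m)$. Lemma 9 therefore applies at every $\xi$ with $h=10J/n_*$. □

## Appendix E. PROOF OF THEOREM 6

On $[-\pi,\pi]$ define

$$\Psi(x)=\log\Gamma\Big(t+1+\frac{Nx}{2\pi}\Big)+\log\Gamma\Big(t+1-\frac{Nx}{2\pi}\Big),$$

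and extend it periodically. The function $\Psi$ is even. Since $t\ge N$, it satisfies $\Psi''\asymp R^2$ on $[-\pi,\pi]$ and $|\Psi'|\lesssim R^2\le N$. By (A.2), after rescaling,

$$w_m\asymp e^{-\Psi(x_m-u)}\qquad\text{for every }u\text{ within }\pi/N\text{ of the agent.} \tag{E.1}$$

### E.1 The lower bound

For a subspace $\mathcal L\subset\mathbb R^M$, let

$$\mathcal M(\mathcal L)=\max\{\|g\|_1^2:g\in\mathcal L,\ \|g\|_2\le1\}.$$

The eigenfunctions $\phi_e$ are bounded by $\sqrt2$. Lemma 7, applied to each KL coefficient with $g=\phi_e$, gives

$$\mathrm{Err}(t)\ge\sum_e\big(\lambda_e^{-1}+2\sigma^{-2}\mathcal M(\mathcal L)\big)^{-1}.$$

By Jensen's inequality and (1), it suffices to show that the average of $\mathcal M(\mathcal L)$ over the agents is $O(ME/R)$.

Let $G$ be the matrix with rows $G_m$. We may assume that it has full column rank. For $u\in\mathbb T$, set

$$D_u=\operatorname{diag}\big(e^{-\Psi(x_m-u)}\big),\qquad Z_u=\operatorname{diag}\big(\Psi'(x_m-u)\big),$$

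and let $\Pi_u$ project onto $\mathcal L_u=\operatorname{range}(D_uG)$. Multiplying the coordinates by factors $\asymp1$ changes $\mathcal M$ by a bounded factor. By (E.1), it is thus enough to bound $\int\mathcal M(\mathcal L_u)\,d\mu(u)$.

Consider the periodic function $\Phi(u)=\log\det(G^\top D_u^2G)$. Away from the points $u=x_m+\pi$,

$$\Phi'=2\operatorname{tr}(\Pi_uZ_u),\qquad\Phi''=4\|(I-\Pi_u)Z_u\Pi_u\|_F^2-2\sum_m(\Pi_u)_{mm}\Psi''(x_m-u).$$

At the excluded points $\Pi_u$ is continuous and entries of $Z_u$ jump upward, so $\Phi'$ cannot jump downward. By periodicity, the integral of $\Phi''$ over the remaining points is nonpositive. Since $\operatorname{tr}\Pi_u\le E$,

$$\int\|(I-\Pi_u)Z_u\Pi_u\|_F^2\,d\mu(u)\lesssim ER^2. \tag{E.2}$$

Fix $u$. Choose an orthonormal basis $g_j$ of $\mathcal L_u$ consisting of eigenvectors of $\Pi_uZ_u\Pi_u$, with eigenvalues $\zeta_j$. Put $\varsigma_j=\|(Z_u-\zeta_j)g_j\|_2$. Then

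$$\sum_j\varsigma_j^2=\|(I-\Pi_u)Z_u\Pi_u\|_F^2.$$

Because $\Psi''\gtrsim R^2$, the diagonal entries of $Z_u$ lying in any interval of length $R$ come from an arc of length $O(1/R)$. Since $1/R\ge M^{-1/2}$, the event $\mathcal E$ bounds their number by $O(M/R)$. The Cauchy-Schwarz inequality now gives

$$\|g_j\|_1^2\le\Big(1+\frac{\varsigma_j^2}{R^2}\Big)\sum_m\frac1{1+((Z_u)_{mm}-\zeta_j)^2/R^2}\lesssim\frac MR\Big(1+\frac{\varsigma_j^2}{R^2}\Big).$$

Finally, $\mathcal M(\mathcal L_u)\le\sum_j\|g_j\|_1^2$. Integrating over $u$ and using (E.2) yields $O(ME/R)$. □

### E.2 The construction

Bisect $[0,2\pi)$ repeatedly into half-open dyadic arcs, stopping when their length lies in $(1/(2R),1/R]$. Call the finest arcs *cells*. The features are a basis of $\mathcal S_\ell$, together with the functions

$$\mathbf 1_I(x)\,e^{\Psi'(y)x}\,p(x),\qquad x\in[0,2\pi).$$

Here $I$ ranges over the dyadic arcs, $p$ over the same basis, and $y$ over the points of $R^{-1}\mathbb Z\cap(-\pi,\pi)$ with $\pi-|y|\le2|I|+1/R$. The number of features is $O\big(\sum_I(R|I|+1)\big)=O(R\log R)$.

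Consider an agent at $u$, and a cell $I'$ that does not contain its antipode $u+\pi$. Let $I$ be the largest dyadic arc that contains $I'$ but not the antipode. The parent of $I$ contains the antipode. On $I$, the relative coordinate $x'=x-u\in(-\pi,\pi)$ therefore differs from $x$ by a constant and satisfies $\pi-|x'|\le2|I|$.

We can thus choose an allowed $y$ within $1/R$ of the relative coordinate of a point of $I'$. By (E.1), a known multiple of $w_m\mathbf 1_I(x_m)e^{\Psi'(y)x_m}$ is comparable to

$$\mathbf 1_I(x_m)\exp\big(-[\Psi(x_m')-\Psi(y)-\Psi'(y)(x_m'-y)]\big).$$

The bracket is $\asymp R^2(x_m'-y)^2$. This weight is therefore $\gtrsim1$ on $I'$, and everywhere it is at most $Ce^{-cR^2\operatorname{dist}(x_m,I')^2}$.

Given $\xi$, put $h=M^{-1/\beta}\ge1/R$. Let $\chi_m$ be the sum of these weights over the cells meeting $\{|x-\xi|\le h\}$, omitting the cell of the antipode. Then $\chi_m$ has the decay required in Lemma 8, and $\chi_m\gtrsim1$ on a subarc of length $h/2$.

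The features include $\mathcal S_\ell$ itself, so the normal equations of Lemma 8 can be formed from $V$ and $z$. The mean square error at $\xi$ is $O(h^{\beta-1})=O(M^{-1+1/\beta})$. □
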